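# Approximation Scheme for the Euclidean Capacitated Vehicle Routing Problem with Large Capacity and Many Disjoint Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean Capacitated Vehicle Routing Problem with one depot, $n$ customers with splittable demand, capacity $q$, and $p$ disjoint time windows that prescribe the order of service. The planar scheme of Khachay and Ogorodnikov is polynomial when $\max\{p,q\}\le 2^{\log^\delta n}$, where $\delta=O(\varepsilon)$. For polynomially bounded $q$, we replace the maximum by the minimum and $\delta$ by an absolute constant. Namely, for every fixed $\varepsilon>0$, we find a $(1+\varepsilon)$-approximate solution in the plane deterministically in time $(nq)^{O(1)}2^{O(\log^5\min\{p,q\})}$. For unit demand, this is a polynomial time approximation scheme for every capacity and up to $2^{O(\log^{1/5}n)}$ windows, and a quasi-polynomial scheme for all $p$ and $q$. In any fixed dimension $d$, the time is $n^{O(1)}2^{O(\log^{2d+1}q)}$ for every $p$. If windows may overlap, the planar problem is APX-hard.

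**Keywords:** Capacitated vehicle routing · Time windows · Splittable demand · Approximation scheme

## 1 Introduction

In the Capacitated Vehicle Routing Problem (CVRP) [5], vehicles of capacity $q$ leave a depot, supply customers and return, and the total distance is to be minimized. In the version with time windows (CVRPTW) considered here, each customer belongs to one of $p$ consecutive periods, and every vehicle must respect their order.

The known polynomial time approximation schemes (PTAS) for the planar CVRPTW need both parameters to be small. The widest range, $\max\{p,q\}\le2^{\log^\delta n}$ with $\delta=O(\varepsilon)$, is due to Khachay and Ogorodnikov [12]. They shrink the instance to size polynomial in $p$ and $q$ and then run a quasi-polynomial scheme (QPTAS). This method cannot reach $q=n^{\Omega(1)}$, even with two windows.

**Our Contribution.** For splittable demand and every fixed $\varepsilon>0$, we compute a $(1+\varepsilon)$-approximate solution in time

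$$(nq)^{O(1)}\,2^{O(\log^5\min\{p,q\})}\quad\text{in }\mathbb R^2,\qquad n^{O(1)}\,2^{O(\log^{2d+1}q)}\quad\text{in }\mathbb R^d,\ d\text{ fixed}.$$

Suppose that $q\le n^{O(1)}$, which is no restriction for unit demand. Then the planar problem has a PTAS as soon as *one* of $p,q$ is at most $2^{O(\log^{1/5}n)}$. The case $p=1$ gives a PTAS for the planar unit-demand CVRP with arbitrary capacity.

The second bound gives the extension to higher dimensions asked for in [12], with no restriction on $p$. We also prove that the planar problem with overlapping windows is APX-hard. We do not obtain polynomial time when both $p$ and $q$ are large.

Sections 2 and 3 review earlier work and state the problem. Section 4 outlines the scheme, and Sect. 5 collects tools. Accuracy is proved in Sect. 6 and the running time in Sect. 7. Section 8 treats overlapping windows, and Sect. 9 concludes.

## 2 Related Work

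For the planar unit-demand CVRP, a PTAS was found for $q=O(\log\log n)$ by Haimovich and Rinnooy Kan [8], for $q=O(\log n/\log\log n)$ and $q=\Omega(n)$ by Asano et al. [4], and for $q\le2^{\log^{\delta(\varepsilon)}n}$ by Adamaszek et al. [1].

For arbitrary $q$, Das and Mathieu [6] gave a QPTAS. Its running time was reduced to $n^{O(\log^6n)}$ by Jayaprakash and Salavatipour [9] and to $n^{O(\log\log n)}$ by Sitters [14]. The best polynomial-time ratio we know of is slightly below 2, due to Friggstad, Grandoni and Mousavi (see [16]).

With time windows, Song et al. [15] gave a QPTAS for unit demand in the plane. Polynomial schemes for successively larger $p$ and $q$ appear in [10–12]. The last of these uses [15] as a black box. Our proofs use none of these schemes.

Several ideas are borrowed.

- Shifted dissections, portals and the counting of non-crossing patterns come from Arora [3].
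- The partition into rings originates in [1], and we use the form given in [14].
- Sitters [14] pools the capacities of tours of one type and treats the resulting paths as a connected flow. Lemma 5 is a version of this reduction that respects windows. Lemma 7 solves his path problem in polynomial time, by rounding partial sums along a cell boundary rather than individual flow values.
- Shifting sorted batches is linear grouping [7]. Spare tours are also used to absorb rounding errors in [9].

## 3 Problem Statement

An instance consists of

- a depot $y$ and a set $X$ of $n$ customers in $\mathbb R^d$, whose locations may coincide;
- a positive integer demand $\operatorname{dem}(x)$ and a window $\tau(x)\in\{1,\dots,p\}$ for each customer;
- an integer capacity $q$.

A *route* is a closed walk $y,x_1,\dots,x_r,y$ with $\tau(x_1)\le\dots\le\tau(x_r)$ that delivers integer amounts to its customers, at most $q$ in total. A *solution* $S$ is any family of routes meeting all demands. Its cost $w(S)$ is its Euclidean length, and OPT is the least cost. This is the model of [12]. In particular, travel times play no role.

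Throughout, $d$ and $\varepsilon\in(0,1)$ are fixed. Running times count arithmetic operations, and in them $\log z$ stands for $\log_2(z+2)$. Identical routes are output with their multiplicity.

We use two further small constants, $\alpha$ and $\beta$. Constants in running times and in $\operatorname{poly}(\cdot)$ may depend on all fixed parameters. The constant hidden in a cost bound $O(\alpha m)$ does not depend on $\alpha$, and likewise for $\beta$.

## 4 Main Idea

**Preprocessing.** We pass to unit demand and to routes of bounded length, so that a small additive error per route is acceptable. We also reduce the number of windows to at most $q^{O(1)}$.

**Rounding.** We cut the routes into short pieces that fall into a constant number of classes. It then suffices to control the total load of each class.

**Decomposition.** We split space by a quadtree and split the time axis of each cell into slabs. A vehicle crossing a cell boundary cannot be delayed, since it might miss a window. Instead, a spare vehicle waiting on the other side takes over its work, and the stopped vehicles cross later in one batch. Each slab then meets the rest of the solution in few points of space-time. In the plane, this is needed on only $O(\log p)$ levels of the quadtree.

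**Subinstances.** Below these levels, different windows are independent. We solve the planar one-window subinstances in polynomial time and assemble the results by dynamic programming.

## 5 Preliminaries

**Lemma 1.** (a) *A solution with fractional deliveries can be made integral in polynomial time at no extra cost.*

(b) *If $\operatorname{dem}(x)\ge nq$, then some optimal solution has a route delivering $q$ units to $x$.*

*Proof.* For fixed walks, the feasible deliveries form a transportation polytope. Its vertices are integral, which gives (a).

The support of a vertex is a forest on routes and customers. If $r$ routes serve two or more customers each, then $2r\le r+n-1$. These routes bring at most $(n-1)q$ units to $x$. The other routes serving $x$ bring at least $q$ units, and can be repacked so that one is full. ∎

Our intermediate problem is the *Pooled Path Cover* (PPC). An instance has $N$ unit customers with windows, and $k$ *classes*. Class $c$ has endpoints $a_c,b_c$, an integer $n_c\ge1$, a set $X_c$ of admissible customers, and a quota $Q_c$. All points lie in a unit cube.

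A *cover* contains, for each $c$, at least $n_c$ paths from $a_c$ to $b_c$, subject to three conditions:

- Each path of class $c$ serves customers of $X_c$, possibly none, in the order of their windows.
- The paths of class $c$ together serve at most $Q_c$ customers.
- Every customer is served once.

Put $n_0=\sum_cn_c$. The *surplus* of a cover is its number of paths minus $n_0$. By shortcutting, a cover without surplus can be assumed to consist of $N+n_0$ segments.

A *dissection* of depth $H$ with shift $\xi\in[0,1)^d$ is the quadtree with root $[0,2)^d-\xi\supset[0,1]^d$. Its cells of level $j=0,\dots,H$ are half-open cubes of side $s_j=2^{1-j}$. Let $F_j$ be the number of *passages* of a given cover from one cell of level $j$ to another.

**Lemma 2.** *There is a list of $\operatorname{poly}(N,2^H)$ shifts such that, for every shortcut cover without surplus and of length $W$, one of them satisfies*

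$$s_HF_H\le3d(W+n_0),\qquad \sum_{j=1}^Hs_jF_j\le3dH(W+n_0).\tag{1}$$

*Proof.* Let $\omega$ be the largest power of two not exceeding $\min\{s_H,1/(N+1)\}$. Choose $\xi$ uniformly from $\{0,\omega,\dots,1-\omega\}^d$. In expectation, a segment of length $l$ meets at most $d(l+\omega)/s_j$ hyperplanes of level $j$. Hence $\mathbb E[s_jF_j]\le d(W+n_0)$. By Markov's inequality, each bound fails with probability at most $1/3$. ∎

All lattices used with a dissection are anchored at the corner of its root, and their meshes are powers of two. We write $\lfloor x\rfloor_\mu$ for coordinatewise rounding down to the lattice of mesh $\mu$. For $\mu\le s_j$, this maps every closed cell of level $j$, and each of its facets, into itself.

The *excess* of a vertex in a directed multigraph is its in-degree minus its out-degree. Connectivity always ignores directions. We use Euler's theorem in the following form: a connected multigraph with a source, a sink, and zero excess elsewhere splits into source–sink walks.

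## 6 Approximation Scheme

### 6.1 Instance Preprocessing

Put $C=1+1/\varepsilon$. An instance is *$m$-bounded* if it has unit demand, its $N$ customers lie within distance $1/2$ of the depot, and it has a solution $S^*$ with $m\le N$ routes, each of length at most $C$. Note that $N\le qm$. In what follows, $S^*$ is any such solution.

**Lemma 3.** *Suppose that, for each fixed $\alpha\in(0,1/3]$, an algorithm solves $m$-bounded instances at cost at most $w(S^*)+O(\alpha m)$. Then $\operatorname{poly}(n,q)$ calls to it, with $N\le n^2q$, give a $(1+O(\varepsilon))$-approximate solution of any instance.*

*Proof.* Serve customers located at the depot for free. By Lemma 1(b), remove full routes until all demands are below $nq$. Replace each customer by unit copies.

Let $r(x)=\|x-y\|$ and choose $\theta\in[0,1)$ uniformly. Group the customers into rings by the value of $\lfloor\varepsilon\ln r(x)+\theta\rfloor$. Consecutive customers $u,v$ of an optimal route, named so that $r(u)\le r(v)$, are separated with probability at most

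$$\varepsilon\ln(r(v)/r(u))\le\varepsilon\|u-v\|/r(u).$$

If they are separated, go between them through the depot. This adds at most $2r(u)$. Hence, for one of the at most $n+1$ distinct partitions, the optima of the rings sum to at most $(1+2\varepsilon)\mathrm{OPT}$.

Scale a ring so that $e^{-1/\varepsilon}/2\le r(x)\le1/2$. On each of its optimal routes, mark the points at arc length $1/\varepsilon,2/\varepsilon,\dots$. Reroute every marked edge between two customers through the depot, at cost at most 1.

The result $S^*$ costs at most $1+\varepsilon$ times the optimum of the ring. Its routes have lengths between $e^{-1/\varepsilon}$ and $C$, so their number is $m\le e^{1/\varepsilon}w(S^*)$. For small enough $\alpha$, the error $O(\alpha m)$ is at most $\varepsilon w(S^*)$. Try all partitions and all $m$, and keep the best feasible results. ∎

**Lemma 4.** *In an $m$-bounded instance, consecutive windows can be merged so that at most $\min\{p,q^{O(1)}\}$ remain, and any solution of the merged instance can be turned in polynomial time into a solution of the original one at extra cost $O(\alpha m)$.*

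*Proof.* Discard empty windows. Cover the customers by $G=O((q/\alpha)^d)$ grid cubes of side $\alpha/q$, and put $g=\lfloor\alpha m/(qG^2)\rfloor$.

Scan the windows, adding the next one to the current group whenever the group then has at most $g$ customers. Two consecutive groups have more than $g$ customers together. So there are at most $1+2q^2G^2/\alpha$ groups. Merge each group into one window. The solution $S^*$ stays feasible.

In a solution of the merged instance, call an edge $(u,v)$ *bad* if $\tau(u)>\tau(v)$. Its ends lie in one group with at most $g$ customers. Its *type* consists of the cubes of $u$ and $v$ and the position of $u$ on its route. There are at most $qG^2$ types.

List the bad edges $(u_i,v_i)$ of one type in the order of their groups, and replace them by the edges $(u_i,v_{i+g})$. Join the at most $g$ remaining tails and $g$ remaining heads to the depot. Each new edge leads to a later group. The original positions still increase by one along every edge between customers, so we obtain routes with at most $q$ customers. The extra cost is at most $N\cdot O(\alpha/q)+gqG^2=O(\alpha m)$. ∎

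### 6.2 Rounding

**Lemma 5.** *Given an $m$-bounded instance, one can list $N^{O(1)}$ PPC instances on its customers, each with a constant number of classes, such that one of them has the following properties.*

(a) *It has a cover without surplus of length $W\le w(S^*)+O(\alpha m)$. Moreover, $W+n_0\le C'm$ for a constant $C'=C'(d,\varepsilon,\alpha)\ge1$.*

(b) *Any cover of length $W'$ and surplus $\sigma$ yields, in polynomial time, a solution of cost at most $W'+\sigma+O(\alpha m)$.*

*Proof.* Let $m_0$ be a large constant. If $m\le m_0$, take $m$ classes with $a_c=b_c=y$, $n_c=1$, $Q_c=q$ and all customers admissible. Now let $m>m_0$. We choose $m_0$ so that every term below that depends only on $d,\varepsilon,\alpha$ is at most $\alpha m$.

*Classes.* Put $h=\lceil\alpha^{-4}\rceil$ and $g=\lceil h/\alpha\rceil$. Cut each route of $S^*$ into $h$ pieces of equal length. Round the cut points towards $y$ to a grid of mesh $\alpha/h$ through $y$. Extend the pieces to the resulting points $z_0=y,z_1,\dots,z_h=y$. This costs $O(\alpha)$ per route.

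Round the load of piece $i$ up to a multiple $\lambda_i$ of $\alpha q/h$. Then $\sum_i\lambda_i\le(1+\alpha)q$. The sequence of all $z_i$ and $\lambda_i$ is the *shape* of the route. The number of shapes is constant.

Let $t_i$ be the window of the last customer served in pieces $1,\dots,i$, or 1 if there is none. For each shape, add fewer than $g$ idle copies of one of its routes, so that its number $m'$ of routes is divisible by $g$. The copies keep the values $t_i$ and $\lambda_i$ but serve nobody.

For each shape and each $i$, sort the routes by $t_i$ and divide them into $g$ batches of size $m'/g$. Let $[l_{ij},r_{ij}]$ be the range of $t_i$ in batch $j$, so that $r_{ij}\le l_{i,j+1}$.

A class consists of the $i$-th pieces of the routes of one shape that lie in batch $j$ at $z_{i-1}$ and in batch $j'$ at $z_i$. We keep only nonempty classes. The endpoints of the class are $z_{i-1},z_i$. The numbers $n_c$ and $Q_c\le n_c\lambda_i$ are the number and total load of its pieces. Its admissible customers are those within distance $(C+\sqrt d)/h$ of $z_{i-1}$ whose window lies in the nonempty interval $[l_{i-1,j},r_{ij'}]$.

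The pieces form the cover required in (a). The instance, with its class labels, is described by a constant number of polynomially bounded integers. We enumerate them. It remains to prove (b).

*Chains.* Give class $c$ exactly $\lceil(1+3\alpha)n_c\rceil$ *slots*. For each shape and $0<i<h$, link slots ending at $z_i$ in batch $j$ to slots starting there in batch $j+1$, in as many disjoint pairs as possible.

The number of slots on either side lies between $(1+3\alpha)m'/g$ and $(1+3\alpha)m'/g+g$. So $O(m'/g+g^2)$ ends stay unlinked at $z_i$. Joining all unlinked ends to the depot costs $O(\alpha m)$ in total. The slots now form *chains*. Filling the slots of a chain with arbitrary paths of their classes always respects the windows.

Take the given cover and shortcut it. If a class has fewer paths than slots, add idle segments $a_cb_c$. They cost $O(\alpha m)$ in total, since $\sum_cn_c\|a_c-b_c\|\le W=O(m)$. If a class has more paths than slots, add slots, each forming its own chain. Joining these to the depot costs at most $\sigma$.

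Let $\mu_c$ be the mean load of the paths of class $c$. Then $\mu_c\le\lambda_i/(1+3\alpha)$, so along each chain

$$\sum\mu_c\le\frac{1+\alpha}{1+3\alpha}\,q\le(1-\alpha)q.\tag{2}$$

*Heavy paths.* We now allow fractional deliveries. Suppose that a path of class $c$ has load above $\mu_c+\alpha^3q$, and choose another with load below $\mu_c$. Merge their deliveries into one sequence ordered by windows and consistent with both paths. Cut this sequence, possibly inside a delivery, and exchange the tails of the two paths.

The exchange respects the windows and adds $O(1/h)$ to the length. As the cut moves, the load of one new path varies continuously between the two old loads. Choose the cut so that this load equals $\mu_c+\alpha^3q$.

That path is never chosen again. Hence there are at most $N/(\alpha^3q)\le m/\alpha^3$ exchanges, of total cost $O(\alpha m)$. Afterwards, all loads in class $c$ lie in $[0,\mu_c+\alpha^3q]$, and therefore

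$$\sum_{\text{paths}}(\text{load}-\mu_c)^2=\sum_{\text{paths}}\text{load}\cdot(\text{load}-\mu_c)\le\alpha^3qN\le\alpha^3q^2m.\tag{3}$$

*Filling the slots.* Process the classes one by one. For a chain, let $\Delta$ be the sum of the deviations $\text{load}-\mu_c$ of the paths already placed in it.

The slots of a class lie in distinct chains, and the deviations of its paths sum to zero. Average over the cyclic shifts of any assignment of these paths to slots. The cross terms in the new value of $\sum\Delta^2$ vanish. So some shift increases $\sum\Delta^2$ by at most the sum of the squared deviations in this class. By (3), we end with $\sum\Delta^2\le\alpha^3q^2m$.

Cut each chain into routes of load at most $q$. If this takes $r\ge1$ cuts, then its load exceeds $rq$, and (2) gives $\Delta>r\alpha q$. The total number of cuts is thus at most $\sum\Delta^2/(\alpha q)^2\le\alpha m$. Each costs at most 1. Lemma 1(a) completes the proof. ∎

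### 6.3 Instance Decomposition

Consider a PPC instance with a constant number $k$ of classes. Suppose that it has a cover without surplus of length $W$, and that a number $M\ge W+n_0$ is given.

Let $\beta<1$ be a power of two. Take a dissection of depth $H\ge2$ that satisfies (1) and has leaf side $s=s_H\le1/p$. Put $\Lambda=2^H$, and let $P$ be the least power of two with $P\ge H^2/\beta$. Paths will travel in *convoys* of $U$ paths each. The integer $U$ is computed from $M$ and $\Lambda$ in Step 1 below.

Let $v$ be a cell of side $s(v)$. Its *net* and its *stations* are the lattice points of mesh $s(v)/P$ and $s(v)/(2P)$, respectively, in its closure. The stations include the nets of $v$ and of its children.

We define a network. It has a vertex $(c,v,z,t)$ for each class $c$, cell $v$, station $z$ of $v$, and window $t$. It also has a source and a sink for each class. The arcs are as follows.

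- *Moves* $(c,v,z,t)\to(c,v,z',t)$, of cost $U\|z-z'\|$.
- *Waits* $(c,v,z,t)\to(c,v,z,t+1)$, of cost zero.
- *Transfers* in both directions between $(c,v,z,t)$ and $(c,\operatorname{parent}(v),z,t)$, for $z$ in the net of $v$, of cost zero.
- Arcs from the source of $c$ to $(c,\mathrm{root},z,1)$, of cost $U\|a_c-z\|$, and from $(c,\mathrm{root},z,p)$ to its sink, of cost $U\|z-b_c\|$.
- *Jobs* $(c,u,z,t)\to(c,u,z',t)$, where $u$ is a leaf and $z,z'$ lie on the lattice of mesh $\beta s$.

Only a constant number of different jobs belong to a pair $(u,t)$. A *block* at $(u,t)$ is a multiset of these jobs, with $U$ paths from $z$ to $z'$ for each member. The paths must serve all customers of window $t$ in $u$, each in a class that admits it. The cost of the block is the length of its paths.

A *plan* consists of one block for every $(u,t)$ and a multiset of arcs other than jobs. These blocks and arcs are its *elements*. We require that

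- every vertex other than a source or sink has excess zero;
- every component formed by the arcs, including the jobs, contains a source;
- class $c$ serves at most $Q_c$ customers, and at least $n_c/U$ arcs leave its source.

By Euler's theorem, a plan splits into source–sink walks. Replacing each walk by $U$ paths gives a cover whose length is the cost of the plan. The surplus of the plan is that of this cover.

A *decomposition* of a plan is a rooted binary tree whose leaves are its elements. We identify a node with the set of elements below it. The *boundary* of a node consists of those vertices it touches that are sources or sinks, or are also touched by an element outside it. Its *scope* is the set of pairs $(u,t)$ whose blocks it contains.

A decomposition is *narrow* if every boundary has $O(P^d)$ vertices and every scope is a union of at most $2^d$ sets of the form $\{\text{leaves in a cell}\}\times\{\text{interval of windows}\}$. The hidden constant, which depends on $d$ and $k$, is the one given by the next proof.

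**Lemma 6.** *There is a plan of cost at most $W+O(\beta M)$ and surplus $O(\beta M)$ that has $\operatorname{poly}(\Lambda)$ arcs and a narrow decomposition.*

*Proof.* **Step 1: convoys.** Let the current window along each path of the cover increase from 1 to $p$ in unit steps, so that each customer is served in its own window. Cut the paths wherever the window or the leaf changes. This gives at most $F_H+pn_0=O(M/s)$ pieces, some of length zero. Extend each piece from each of its ends $x$ to $\lfloor x\rfloor_{\beta s}$. The total extra length is $O(\beta M)$.

Each path is now a source–sink walk in an auxiliary graph. Apart from one source arc and one sink arc per class, this graph has jobs, waits in leaves, and *links* $(c,u,z,t)\to(c,u',z,t)$ between leaves whose closures contain $z$. Let $\Omega=\operatorname{poly}(\Lambda)$ bound its number of arcs, and put

$$U=\max\{1,\lfloor\beta M/\Omega^2\rfloor\}.$$

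Write the flow formed by the walks as a sum of at most $\Omega$ simple paths and cycles with positive integer weights. Round each weight up to a multiple of $U$. This adds at most $(U-1)\Omega^2\le\beta M$ arc traversals. Realize each added job traversal by an idle segment.

The support of the flow is unchanged. So, after division by $U$, it again splits into source–sink walks. These are the convoys. They have $O(M/(sU))=\operatorname{poly}(\Lambda)$ arcs in total. Their jobs, together with the pieces, define blocks of total cost at most $W+O(\beta M)$. These blocks will not change.

**Step 2: slabs.** Let $K_v(t)$ be the number of convoys in cell $v$ at the beginning of window $t$, with $t=p+1$ denoting the end. Let $F_v(t)$ count the links by which convoys enter or leave $v$ in window $t$. Put

$$\Phi_j=s_j\sum_{v\text{ of level }j}\ \sum_tF_v(t).$$

By (1) and Step 1, $U\sum_j\Phi_j=O(HM)$.

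A *slab* $B=(v,I)$ is a cell together with an interval of windows. Write

$$K_B=K_v(\min I),\qquad F_B=\sum_{t\in I}F_v(t),\qquad s(B)=s(v).$$

The root has the single slab with $I=[1,p]$. For each slab $A$ and each child $v$ of its cell, divide the interval of $A$ greedily from left to right. Each new slab $B$ of $v$ is the longest one with $F_B\le K_B/H$, or a single window if none exists. These are the *child slabs* of $A$. A slab with at least two windows is *long*. Every long slab satisfies $F_B\le K_B/H$.

We claim that

$$U\sum_Bs(B)(K_B+F_B)=O(H^2M).\tag{4}$$

Let $Z_j$ be the sum of $s(B)(K_B+F_B)$ over the slabs of level $j$. If $B=(v,I)$ is not the last slab of $v$ within its parent slab, then

$$K_B<H\bigl(F_B+F_v(\max I+1)\bigr).$$

If it is the last one, then $K_B\le K_v(\max I+1)+F_B$. Over the last child slabs of a slab $A$, the terms $K_v(\max I+1)$ sum to at most $K_A+F_A$. Therefore

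$$Z_j\le(2H+2)\Phi_j+Z_{j-1}/2.$$

Since $UZ_0=O(M)$, summing over $j$ gives (4).

**Step 3: routing in the network.** A convoy that starts at a point $z$ of a leaf *climbs* out of a cell $v$ by moving to $\lfloor z\rfloor_{s(v)/P}$ and transferring to the parent. Descending is the reverse operation.

Replace each link by climbing to the lowest common ancestor of its two leaves and then descending. Replace each wait from $t$ to $t+1$ as follows. In window $t$, climb out of all cells whose slabs end at $t$. Wait in the cell reached, and descend in window $t+1$. Initially, a convoy goes from its source to the root and descends. Finally, it climbs to the root and goes to its sink.

Convoys enter or leave a slab $B$ at most $2(K_B+F_B)$ times, at cost $O(Us(B)/P)$ each. By (4), the total is $O(H^2M/P)=O(\beta M)$. The source and sink arcs cost $O(U\beta)$ each, hence $O(\beta M)$ in total.

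**Step 4: gates.** Let $B=(v,I)$ be a long slab other than the root. Transfers between $v$ and its parent that come from links use only the $O(P^{d-1})$ net points on the boundary of $v$. However, they may occur in many windows. Put

$$g_B=\max\{1,\lceil K_B/(HP^d)\rceil\}.$$

For each such point, class and direction, set up a *gate*. One side of the gate belongs to $v$ and the other to its parent. At the start of the slab, place $g_B-1$ spare convoys of that class on the receiving side.

Let the convoys act one at a time, window by window. A convoy due to make one of these transfers stops on the sending side of its gate. If $g_B$ convoys now stand there, all of them transfer. Then a convoy from the receiving side takes over the remaining itinerary of the one that arrived.

Between arrivals, a gate holds exactly $g_B-1$ convoys. Hence a replacement is always available, and no job changes its window. All gates of $B$ together perform at most

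$$F_B/g_B\le P^d\tag{5}$$

batch transfers. They need $r_B=O(K_B/(HP))$ spare convoys of each class.

To supply the spares, put $r_B=0$ for all other slabs, and define recursively

$$R_A=r_A+\max_t\ \sum_{\substack{B\text{ child slab of }A\\ B\text{ contains window }t}}R_B.$$

At the very start of its first window, a slab $B$ receives $R_B$ spares of each class from its parent, at the lower corner of its cell. It stocks its gates, using transfers where needed, and stores the rest at that corner for its child slabs. At the very end of its last window, it collects the convoys in its gates and its store and returns them. The root uses the sources and sinks. By the definition of $R_A$, no store runs out.

Single-window slabs have $R_B=0$. Let $A$ be a long slab with cell $v$. Summing over its long child slabs that contain $t$ gives

$$\sum K_B\le\frac{K_v(t)}{1-1/H}\le\frac{H+1}{H-1}K_A.$$

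Since $((H+1)/(H-1))^H\le9$, induction on the levels yields

$$R_A\le O\Bigl(\frac{K_A}{HP}\Bigr)\sum_{i=0}^H\Bigl(\frac{H+1}{H-1}\Bigr)^i=O(K_A/P).$$

Delivering, placing and returning the spares of $B$ costs $O(UR_Bs(B))$. By (4), the total is $O(\beta M)$. The surplus grows by $kUR_{\rm root}=O(\beta M)$.

Every convoy, original or spare, follows a source–sink walk. So we have a plan, and it has $\operatorname{poly}(\Lambda)$ arcs.

**Step 5: the decomposition.** For $B=(v,I)$, call a vertex $(c,v',z,t)$ *inner* if $v'\subseteq v$ and $t\in I$. Let $E(B)$ consist of the blocks at pairs $(u,t)$ with $u\subseteq v$ and $t\in I$, and of all other elements with an inner end.

No convoy waits in $v$ or its descendants across an end of $I$. So, for a non-root slab, the boundary of $E(B)$ contains only outer ends of transfers between $v$ and its parent. There are $O(P^d)$ such vertices in the first and last windows, and at most $P^d$ others by (5). For the root slab, the boundary consists of the sources and sinks.

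Now let $A$ be a slab with cell $v$. Build $E(A)$ by sweeping through its windows. At window $t$, first add the sets $E(B)$ of the child slabs starting at $t$, one at a time. If $v$ is a leaf, add the block at $(v,t)$ instead. Then add the remaining arcs of $E(A)$ in window $t$ one at a time, including the waits to $t+1$.

At any moment, each boundary vertex of the current set is of one of three kinds:

- a boundary vertex of $E(A)$;
- a boundary vertex of $E(B)$ for one of the at most $2^d$ child slabs containing $t$;
- a vertex $(c,v,z,t)$ or $(c,v,z,t+1)$.

These are $O(P^d)$ vertices. The scope consists of one interval for each child of $v$, or of one interval for $v$ if it is a leaf. Applying this construction recursively gives a narrow decomposition. ∎

### 6.4 Approximate Algorithms for Subinstances

**Lemma 7.** *Fix $k$ and $\beta>0$. Suppose that a planar PPC instance with one window has a cover without surplus of length $W$. Then a cover without surplus of length at most $W+\beta(W+n_0)$ can be found in time $\operatorname{poly}(N,n_0)$.*

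*Proof.* It suffices to obtain error $O(\beta(W+n_0))$ when $\beta<1$ is a power of two. The parameters $H,s,P$ in this proof are separate from those of Sect. 6.3.

Take the least $H$ with $s=s_H\le\beta/(N+1)$, and the least power of two $P\ge H/\beta$. Thus $P=O(\log N)$. We try all shifts of Lemma 2 and analyse one satisfying (1).

Put $\mu_j=\max\{s_j/P,\beta s\}$. The *portals* of a cell of level $j$ are the lattice points of mesh $\mu_j$ on its boundary. There are at most $4P$ of them, and a leaf has $4/\beta$. Give each class an abstract source joined to $a_c$ and an abstract sink joined from $b_c$, each by $n_c$ arcs of length zero. The paths start and end there.

*Detours.* Suppose that a path changes leaves at a point $x$, and let $j$ be the first level at which the two cells differ. Insert a detour through $\lfloor x\rfloor_{\mu_H},\dots,\lfloor x\rfloor_{\mu_j}$ and back.

The first step has length $O(\beta s)$. For $i<H$, the step to $\lfloor x\rfloor_{\mu_i}$ runs along a side of a cell of level $i$ and has length $O(s_i/P)$. By (1), the detours cost $O(\beta(W+n_0))$.

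Each visit of a path to a cell is now a *piece* whose ends are portals of that cell, a source or a sink. Straighten the pieces in the leaves, and serve each customer by a round trip from an end of its segment. This adds $O(sN)=O(\beta)$.

*Rounding partial sums.* Fix a cell of level $j$ and a class. Let $z_1,\dots,z_r$ be the portals in cyclic order. Let $e_i$ be the excess of the pieces at $z_i$, and let $f$ be the number of piece ends at portals. Put

$$g=\max\{1,\lceil f/P\rceil\},\qquad \rho_i=(e_1+\dots+e_i)\bmod g\quad(1\le i<r),\qquad\rho_0=\rho_r=0.$$

Give the cell $\rho_i$ *forward* segments $z_i\to z_{i+1}$. Give its parent the same number of reverse segments. The excess of the cell at $z_i$ becomes $e_i'=e_i+\rho_{i-1}-\rho_i$. Hence

$$g\mid e_i'\quad(i<r),\qquad\sum_{i=1}^r|e_i'|\le f+rg\le5Pg.\tag{6}$$

The added length is at most $8s_j(g-1)\le8s_jf/P$. By (1), its sum over all cells and classes is $O(\beta(W+n_0))$. Every maximal run of forward segments starts at a portal with $e_i\ne0$, so it is attached to a piece.

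Here $g=O(2^H(N+n_0))$ is polynomially bounded. Call an integer vector *regular* if it satisfies (6) for some $g$ within this bound. There are $2^{O(P)}$ integer vectors of dimension at most $4P$ and $\ell_1$-norm at most $5P$. So the number of regular vectors is polynomial.

*States.* A *drawing* of a class in a cell is a multiset of directed segments in the closed cell. It includes the source or sink arcs if $a_c$ or $b_c$ lies in the cell. We regard it as a multigraph by subdividing at endpoints and crossings.

A *state* of the cell specifies, for each class,

- a regular excess vector and a load;
- a set $T$ of portals, together with the source and sink if present;
- a partition of $T$ that is non-crossing on the portals.

A *realization* consists of one drawing per class and an assignment of each customer in the cell to an admitting class whose drawing contains it. It must have the given loads and portal excesses, and zero excess at all other points. Each component must meet $T$, and each part of the partition must lie in one component.

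There are $2^{O(P)}$ non-crossing partitions of subsets of the portals, so the number of states is polynomial. For each state, we store the shortest realization found.

*Leaves.* Enumerate the polynomially bounded multiplicities of the constantly many segments between the portals and the endpoints $a_c,b_c$ in the leaf. Segments of length zero are allowed. For each load vector, use bipartite matching to assign the customers to admitting classes that have a segment in the leaf. Serve them by round trips, and record every state realized.

*Other cells.* Enumerate the states of the four children. For each class, also enumerate the new excess vector, the new set $T$, and a set $Y$ of directed edges between consecutive portals of children. There are $2^{O(P)}$ choices of $Y$. By minimum-cost flow, find the cheapest positive integer multiplicities on $Y$ that produce the required excesses, if they exist.

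Merge the parts of the children and the edges of $Y$ into groups whenever they share a point. Require that the groups cover $T$ and that each group meets $T$. Restrict the groups to $T$, and merge crossing parts until none remain. This last step is valid because two connected drawings in a square that join alternating boundary points intersect. Adding up the loads, we obtain a state and a realization of it.

*Correctness.* Let $D(v)$ consist of the pieces and forward segments of $v$, and the forward and reverse segments created for its proper descendants. Let $T(v)$ be the set of ends of the pieces and forward segments of $v$.

We claim that the algorithm reaches a state with the excesses and loads of $D(v)$ and with $T=T(v)$, in which the two ends of each piece and forward segment lie in one part. Moreover, the stored length is at most that of $D(v)$, with $2\sqrt2\,s$ charged for each round trip.

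For leaves, this follows from the enumeration. For another cell, $D(v)$ is obtained from its children by adding their reverse segments, its own forward segments, and detour steps along its boundary. All of these are unions of candidate edges, and we take their support as $Y$. Each piece of a child is part of a piece of $v$, and each run of forward segments is attached to a piece. So every group meets $T(v)$, and the claim follows by induction.

At the root, take the shortest realization with zero portal excesses and loads within the quotas, in which $T$ for each class is a single part consisting of its source and sink. Euler's theorem splits its drawings into the required paths. ∎

**Lemma 8.** *Fix $d,k$ and $\beta>0$. Suppose that a PPC instance has a cover without surplus of length $W$, and that $M\ge W+n_0$ with $N\le qM$ is given. Then a cover of length at most $W+\beta M$ and surplus at most $\beta M$ can be found in time*

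$$(NM)^{O(1)}2^{O(\log^5p)}\ \text{ for }d=2,\qquad (NM)^{O(1)}2^{O(\log^{2d+1}(pq))}\ \text{ for every }d.$$

*Proof.* It suffices to obtain errors $O(\beta M)$ when $\beta<1$ is a power of two. Use the notation of Sect. 6.3 and try all shifts. Take the least $H\ge2$ with $s\le1/p$ for the first bound, and with $s\le\beta/(pq)$ for the second.

*Blocks.* Specify a block by the multiplicity of each job and a quota for the customers served by its paths. There are $\operatorname{poly}(N,\Lambda)$ specifications. After scaling, each is a one-window PPC instance whose classes are the jobs that occur.

For the first bound, solve it by Lemma 7. The blocks of the plan in Lemma 6 have length $O(M)$ and contain $O(M/s)$ paths in total. Replacing them by the computed blocks therefore adds $O(\beta M)$.

For the second bound, use straight paths, assign the customers by matching, and serve each by a round trip of length $O(s)$. This adds $O(sN)=O(\beta M)$.

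*Assembly.* A *profile* consists of

- a scope and a set $T$ of network vertices, of the form and size allowed in a narrow decomposition;
- the excesses on $T$ and a partition of $T$;
- a load bound for each class;
- a number of elements.

The excesses and the number of elements are bounded by $\operatorname{poly}(\Lambda)$, as in Lemma 6. The number of profiles is thus

$$(N+1)^k\Lambda^{O(P^d)}=N^{O(1)}2^{O(H^{2d+1})}.$$

A multiset of elements *realizes* a profile if it has the stated size, has exactly one block for each pair in the scope and no others, and obeys the load bounds. It must also have the stated excesses on $T$ and zero excess elsewhere. Finally, each component must meet $T$, and each part must lie in one component.

Start with single arcs and computed blocks, and proceed by increasing number of elements. Combine two profiles with disjoint scopes, adding their excesses, loads and sizes. Choose $T\subseteq T_1\cup T_2$ so that the excess vanishes outside $T$ and each part of the join of the two partitions meets $T$. Restrict this join to $T$. If the result is a profile, then the union of the two stored realizations realizes it. Keep the cheapest realization of each profile.

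Consider the narrow decomposition from Lemma 6. Two siblings share only boundary vertices, and the boundary of their parent lies in the union of theirs. Every component of a node meets its boundary, since otherwise it would be a component of the plan without a source. By induction, the algorithm reaches the profile of every node, at no greater cost than that of the node with its blocks replaced by the computed ones.

Finally, consider the profiles with full scope in which $T$ consists of the sources and sinks, each source shares a part with its sink, and the bounds on loads, path numbers and surplus hold. Their realizations are plans. The cheapest gives the required cover. ∎

The complete scheme applies Lemmas 3 and 4, solves each PPC instance listed in Lemma 5 by Lemma 8, converts the covers back, and keeps the best feasible results.

**Theorem 1.** *For every fixed $d$ and $\varepsilon\in(0,1)$, the scheme, with suitable constants, returns a $(1+\varepsilon)$-approximate solution of the CVRPTW in $\mathbb R^d$ with disjoint windows and splittable demand.*

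*Proof.* For an $m$-bounded instance, use Lemma 8 with $M=C'm$ and $\beta=\alpha/C'$. On the PPC instance singled out in Lemma 5, it returns a cover of length at most $w(S^*)+O(\alpha m)$ and surplus at most $\alpha m$. Lemmas 5 and 4 turn this into a solution of cost at most $w(S^*)+O(\alpha m)$. Apply Lemma 3 and rescale $\varepsilon$. ∎

## 7 Time Complexity Bounds

The scheme makes $(nq)^{O(1)}$ calls to Lemma 8, and all other work takes time $(nq)^{O(1)}$. In each call, $N\le n^2q$ and $M=O(N)$. By Lemma 4, each call has at most $\min\{p,q^{O(1)}\}$ windows. This proves the following.

**Theorem 2.** *For fixed $\varepsilon$, the scheme is deterministic and runs in time*

$$(nq)^{O(1)}\,2^{O(\log^5\min\{p,q\})}$$

*in the plane, and in time $n^{O(1)}2^{O(\log^{2d+1}q)}$ in any fixed dimension $d$.*

**Corollary 1.** *The planar CVRPTW with disjoint windows and splittable demand has a PTAS when $q\le n^{O(1)}$ and $\min\{p,q\}\le2^{O(\log^{1/5}n)}$. For unit demand, it has a PTAS for every capacity when $p\le2^{O(\log^{1/5}n)}$.*

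**Corollary 2.** *In any fixed dimension $d$ and for any number of disjoint windows, the CVRPTW with splittable demand has a PTAS when $q\le2^{O(\log^{1/(2d+1)}n)}$. It has a QPTAS when $q\le2^{\log^{O(1)}n}$, and hence for all unit-demand instances.*

## 8 Overlapping Time Windows

Now let each customer have an arbitrary closed time interval. A route is feasible if its customers can be given non-decreasing service times within their intervals. The reduction below is modelled on joint replenishment with deadlines, which Nonner and Souza [13] proved APX-hard with three demands per retailer.

**Theorem 3.** *With overlapping windows, the planar CVRPTW is APX-hard, even for unit demand and $q=n$.*

*Proof.* Minimum vertex cover in cubic graphs is APX-hard [2]. Take such a graph on $\{1,\dots,\nu\}$ with $\nu$ large. It has $3\nu/2$ edges, and its minimum vertex cover has size $\kappa\ge\nu/2$.

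Place a *home* point at distance $10\nu$ from the depot. For each $t=-1,\dots,\nu+1$, put there a customer with window $\{t+1/2\}$.

Let $J=\nu^5$. Take $3\nu J/2$ consecutive points of a snake path through a square grid of mesh $1/J$ and diameter $O(\nu^{-2})$. Place this set at distance $1/2$ from home. Assign $J$ consecutive points to each edge. At every point of edge $\{i,j\}$, $i<j$, put three customers with windows $[0,i]$, $[i,j]$ and $[j,\nu+1]$.

Given a minimum vertex cover, use one route. It makes trips from home to the grid at times $0$, $\nu+1$ and the vertices of the cover. Visit the points of $\{i,j\}$ at times $i$ and $\nu+1$ if $i$ is in the cover, and at times $0$ and $j$ otherwise. Hence

$$\mathrm{OPT}\le20\nu+(\kappa+2)+3\nu+O(1/\nu)\le23\nu+\kappa+3.$$

Two routes cost at least $40\nu-4$, so any solution within a factor $3/2$ of the optimum has one route. Its first and last customers are at home. The home customers divide it into trips $t=0,\dots,\nu+1$, and a grid customer served on trip $t$ has $t$ in its window. A trip that serves $r\ge1$ distinct grid points has length at least $1+(r-1)/J$.

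Each grid point is served on at least two trips. A point of $\{i,j\}$ needs three trips unless trip $i$ or trip $j$ is nonempty. Let $V'$ be the set of vertices whose trips are nonempty, and let $e'$ be the number of edges that $V'$ leaves uncovered. The cost of the route is at least

$$20\nu+|V'|+3\nu+e'-(\nu+2)/J\ge23\nu+|V'|+e'-1.$$

Adding one end of each uncovered edge to $V'$ gives a vertex cover. So a $(1+\varepsilon)$-approximate solution yields a vertex cover of size at most $\kappa+O(\varepsilon\nu)+4=(1+O(\varepsilon))\kappa+4$. Graphs of bounded size can be solved exactly, which completes the reduction. ∎

Thus Theorems 1 and 2 cannot be extended to overlapping windows unless every problem in NP can be solved in quasi-polynomial time.

## 9 Conclusion

For the planar CVRPTW with disjoint windows, splittable demand and polynomially bounded capacity, a PTAS exists as soon as either the capacity or the number of windows is at most $2^{O(\log^{1/5}n)}$. Without this last condition, the problem has a QPTAS in every fixed dimension. With overlapping windows, it is APX-hard in the plane.

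We leave open whether there is a PTAS when both $p$ and $q$ are $n^{\Omega(1)}$. Our running time also depends on the value of $q$ rather than its bit length, and we do not treat non-splittable demand.
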